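# Nearly sharp Monte Carlo complexity of Hammerstein integral inclusions with bounded angle-bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(\Omega,\mu)$ be an atomless probability space. Let $k$ be a bounded, monotone, angle-bounded kernel, for instance a bounded symmetric positive semidefinite one. Let $f(y,t)$ be bounded and nondecreasing in $t$, with a modulus $\omega$ that may allow jumps. No continuity in the space variables is assumed. We determine, up to logarithmic factors, the smallest worst-case error with which a randomized algorithm can compute the solution of $w\in u+KFu$, at one point or in $L^2$, from $n$ values of the data. This error is
$$n^{-1/4}\,\omega\big(n^{-1/2}\big)^{1/2}.$$
Thus, up to logarithms, accuracy $\varepsilon$ takes $\varepsilon^{-2}$ evaluations for Lipschitz nonlinearities, $\varepsilon^{-4/(1+\alpha)}$ for $\alpha$-Hölder ones, and $\varepsilon^{-4}$ for discontinuous ones. The upper bound comes from a new multilevel algorithm. The lower bound holds for all adaptive randomized algorithms.

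**Keywords:** Hammerstein integral inclusion; Angle-bounded kernel; Multilevel Monte Carlo; Information-based complexity

## 1 Introduction

Let $(\Omega,\mu)$ be a probability space, such as a bounded domain of $\mathbb R^d$ with normalized Lebesgue measure. Suppose that we are given a kernel $k$, a function $w$, and a function $f(y,t)$ that is nondecreasing in $t$. The Hammerstein integral inclusion asks for functions $u$ and $v$ with
$$u(x)+\int_\Omega k(x,y)v(y)\,d\mu(y)=w(x),\qquad v(y)\in\big[f(y,u(y)-),\,f(y,u(y)+)\big],\tag{1.1}$$
for all $x$ and almost all $y$. With $K$ the integral operator and $Fu$ the set of admissible $v$, this reads $w\in u+KFu$. Such inclusions arise from boundary value problems with discontinuous terms and from nonsmooth variational problems.

Hammerstein [12] studied continuous $f$ and symmetric positive kernels. The existence theory and the Galerkin method were later developed under angle-boundedness assumptions [3, 4]. Chidume and Zegeye [7] introduced an explicit iteration for the pair $(u,v)$. Minjibir and Mohammed [17] extended it to inclusions under a continuity assumption, which the following result removes.

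**Theorem 1.1** (Bello, Omojola and Yahaya [2]) *Let $F$ and $K$ be everywhere defined, bounded, maximal monotone operators on a real Hilbert space, and let $0\in u+KFu$ be solvable. For suitably restricted parameters, an inertial version of the coupled iteration converges strongly to a solution.*

The aims of [2] are to gain speed and to do without continuity. Each step of that iteration, however, applies $K$ exactly, whereas a computation with (1.1) sees only finitely many values of the data. This raises two questions. How fast can any method solve (1.1)? And what does the loss of continuity cost?

For linear equations with smooth data, the optimal randomized rates were found by Heinrich and Mathé [14] for one value of the solution and by Heinrich [13] for the whole solution. For nonlinear equations with continuous data, a Monte Carlo method is studied in [10]. For the related McKean–Vlasov equations with Lipschitz coefficients, multilevel Picard methods reach every exponent of convergence below $1/2$ [15].

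The closest results come from kernel learning, because (1.1) with a symmetric kernel is the optimality condition of a regularized risk. The stochastic gradient method gives error $O(n^{-1/4})$ from $n$ kernel values [18, 20]. Random subspaces are used to reduce the cost in [19, 21]. Cesa-Bianchi, Mansour and Shamir [5] use kernels with hidden clusters to bound the optimization error from below. Their bounds concern the whole minimizer and do not imply a lower bound for one of its values.

In this paper we show that, for bounded angle-bounded kernels, bounded monotone $f$ with modulus $\omega$, and atomless $\mu$, the optimal error $e_n$ satisfies
$$\frac{c\,r_n}{\ln n}\le e_n\le C\,r_n\ln^3n,\qquad r_n:=n^{-1/4}\,\omega\big(n^{-1/2}\big)^{1/2}.\tag{1.2}$$
The constants do not depend on $\Omega$ or $\omega$. Up to logarithms, a Lipschitz equation therefore needs no more evaluations than a single integral, and allowing discontinuities squares that number. The upper bound $O(n^{-1/4})$ for symmetric kernels is the known one just mentioned. To our knowledge, the dependence on $\omega$ in (1.2) and the lower bounds beyond the integration rate $n^{-1/2}$ are new.

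Our algorithm combines random subspaces [19] with multilevel sampling [11, 13] inside a stochastic approximation scheme (compare [8]). Its analysis rests on a weighted norm in which the fine levels have small variance and the iteration still contracts. The lower bound combines hidden clusters [5], moment matching [16], and a Hadamard transform that hides information from individual queries, as in [1].

## 2 Preliminaries

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $1\le\omega(1)\le2$. For $\tau\ge1$, the class $\mathcal C(\omega,\tau)$ consists of the triples $(k,f,w)$ with the following properties.

(i) $k(x,y)=\langle\phi(x),A\phi(y)\rangle$, where $\phi$ is a measurable map from $\Omega$ into the unit ball of a separable real Hilbert space $H$, and $A$ is a linear operator on $H$ with $A+A^*=2I$ and $\|A\|\le\tau$.

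(ii) $f:\Omega\times\mathbb R\to[-1,1]$ is jointly measurable, and $0\le f(y,t)-f(y,t')\le\omega(t-t')$ whenever $t>t'$.

(iii) $w:\Omega\to\mathbb R$ is measurable.

We do not require $\omega(0+)=0$. The choice $\omega\equiv2$ admits every nondecreasing $f$ with values in $[-1,1]$.

Condition (i) is angle-boundedness in the factorized form of Browder and Gupta [4]. Apart from separability and measurability, it says that $k(x,x)\le1$ and that all matrices $(k(x_i,x_j))$ are monotone and angle-bounded with constant $\sqrt{\tau^2-1}$. Symmetric positive semidefinite kernels correspond to $A=I$. Algorithms have no access to $\phi$ or $A$.

**Definition 2.2** Fix $x_0\in\Omega$. An *algorithm of cost $n$* knows $\mu,\omega,\tau$ and $x_0$. It may use randomness, and it adaptively requests at most $n$ values of the form $k(x,y)$, $f(y,t)$ or $w(y)$. It returns an estimate of $u^*(x_0)$, where $u^*$ solves (1.1). We write $e_n$ for the infimum, over these algorithms, of the worst-case root mean square error on $\mathcal C(\omega,\tau)$.

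A *global algorithm of cost $n$* returns instead a function $\tilde u$, any value of which can be computed from at most $n$ further requests. Its error is $(\mathbb E\|\tilde u-u^*\|_2^2)^{1/2}$, where $\|\cdot\|_2$ is the norm of $L^2(\mu)$. The corresponding infimum is $e_n^{\rm gl}$.

Define $S:H\to L^2(\mu)$ by $(Sh)(y)=\langle\phi(y),h\rangle$. Then $\|S\|\le1$, $S^*v=\int v\phi\,d\mu$, and $K=SAS^*$.

**Lemma 2.3** *For data in $\mathcal C(\omega,\tau)$, problem (1.1) has a solution $(u^*,v^*)$. The vector $h^*=S^*v^*$ and the function $u^*=w-SAh^*$ are unique, and $\|h^*\|\le1$. If $h\in H$ and $v\in F(w-SAh)$, then*
$$\|h-h^*\|\le\tau\|h-S^*v\|.\tag{2.1}$$

*Proof* The functional $\Phi(z)=\int\int_0^{z(y)}f(y,w(y)+t)\,dt\,d\mu(y)$ is convex and Lipschitz on $L^2(\mu)$, and $\partial\Phi(z)=F(w+z)$. The operator
$$h\mapsto A^*h-A^*S^*F(w-SAh)$$
is the sum of $A^*$ and the subdifferential of $h\mapsto\Phi(-SAh)$. It is maximal monotone and strongly monotone, so it has a zero $h^*$. Since $A^*$ is injective, $h^*=S^*v^*$ for some $v^*\in F(w-SAh^*)$. As $|v^*|\le1$, we have $\|h^*\|\le1$.

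Put $u=w-SAh$. Then
$$\langle h-S^*v,\,A(h-h^*)\rangle=\|h-h^*\|^2+\langle v-v^*,u-u^*\rangle\ge\|h-h^*\|^2.$$
This gives (2.1), and uniqueness follows. ∎

The next lemma treats $f$ as Lipschitz above a chosen scale, in the spirit of [9].

**Lemma 2.4** *Let $0<\delta\le1$, $\eta=\omega(\delta)$ and $L=\eta/\delta$. Then $\delta\le\eta\le2$, and the following hold.*

*(a) If $v\in[f(y,t-),f(y,t+)]$ and $v'\in[f(y,t'-),f(y,t'+)]$, then*
$$|v-v'|\le\max\{\eta,L|t-t'|\},\qquad (v-v')(t-t')\ge\frac{(v-v')^2}{L}-\delta\eta.$$

*(b) Every $L$-Lipschitz function $g$ with $\sup g-\inf g\le\eta$ satisfies $|g(t)-g(t')|\le\omega(|t-t'|)$ for $t\ne t'$.*

*Proof* The bounds on $\eta$ follow from Definition 2.1, as does
$$\min\{\eta,Lt\}\le\omega(t)\le\max\{\eta,Lt\}.$$
This gives (b) and, after passing to one-sided limits, the first inequality in (a). If $|t-t'|\ge\delta$, then $(v-v')(t-t')\ge(v-v')^2/L$. Otherwise $(v-v')^2/L\le\delta\eta$, and monotonicity gives the second inequality. ∎

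Estimates of the following type are known [19]. We include a short proof, whose one-step recursion is similar to the one used for randomly pivoted Cholesky factorization [6].

**Lemma 2.5** *Let $\phi$ be any measurable map into the unit ball of $H$, with associated operator $S$. Let $y_0\in\Omega$ be fixed, and let $y_1,y_2,\dots$ be independent with law $\mu$. Let $\Pi^{(m)}$ be the orthogonal projection onto the span of $\phi(y_0),\dots,\phi(y_m)$. If $\lambda>0$, $r\ge1$ is an integer, and $m\ge3r/\lambda$, then*
$$\mathbb P\big(\|S(I-\Pi^{(m)})\|^2>\lambda\big)\le\lambda^{-1}e^{-r}.$$

*Proof* Put $B_j=S(I-\Pi^{(j)})S^*$. Then $0\preceq B_{j+1}\preceq B_j$ and $\operatorname{tr}B_j\le1$. The vector $\psi=(I-\Pi^{(j)})\phi(y_{j+1})$ has norm at most one, so $\Pi^{(j+1)}\succeq\Pi^{(j)}+\psi\otimes\psi$. Since $\int\phi\otimes\phi\,d\mu=S^*S$,
$$\mathbb E[B_{j+1}\mid y_1,\dots,y_j]\preceq B_j-B_j^2.$$
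If $z$ is a unit eigenvector of $B_{j+1}$ with eigenvalue $\beta$, Jensen's inequality gives $\langle B_j^rz,z\rangle\ge\langle B_jz,z\rangle^r\ge\beta^r$. Hence $\operatorname{tr}B_{j+1}^{r+1}\le\operatorname{tr}(B_{j+1}B_j^r)$. The numbers $a_j=\mathbb E\operatorname{tr}B_j^{r+1}$ therefore satisfy
$$a_{j+1}\le a_j-\mathbb E\operatorname{tr}B_j^{r+2}\le a_j-a_j^{1+1/r},$$
where the last step uses Hölder's inequality and $\operatorname{tr}B_j\le1$. As long as $a_{j+1}>0$, it follows that $a_{j+1}^{-1/r}\ge a_j^{-1/r}+1/r$. Thus $a_m\le(r/m)^r$. By Markov's inequality, the probability in question is at most $\lambda^{-1}(r/(m\lambda))^r$. ∎

**Lemma 2.6** *Consider two laws on $[-\bar a,\bar a]\subset[-1,1]$ whose moments of order less than $D$ agree. Draw $a$ from one of them, and then draw $q$ independent signs of mean $a$. If $4eq\bar a^2\le D$, the two resulting laws on $\{\pm1\}^q$ are at total variation distance at most $2^{1-D}$.*

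*Proof* Given $a$, the density with respect to the uniform law is $\prod_j(1+a\xi_j)$. Expand it in the orthonormal products of the coordinates $\xi_j$. The squared $L^2$ distance of the two mixed densities is then at most
$$4\sum_{j\ge D}\binom qj\bar a^{2j}\le4\sum_{j\ge D}\Big(\frac{eq\bar a^2}{j}\Big)^j\le16\cdot4^{-D}.$$
The total variation distance is at most half the $L^2$ distance. ∎

## 3 Main theorems

We first describe the algorithm. Fix $0<\delta\le1/2$, and set
$$\eta=\omega(\delta),\qquad L=\eta/\delta,\qquad \varepsilon=\sqrt{\delta\eta},\qquad J=\lceil\log_2(4/\eta)\rceil.$$
Then $L\ge1$, $\delta\le\varepsilon$, $J\ge1$ and $\eta/8\le2^{-J}\le\eta/4$. For $0\le\ell\le J$, put
$$\lambda_\ell=\frac{2^{-\ell}}{32\tau^2LJ},\qquad r=\Big\lceil\ln\frac{4\tau^2}{\lambda_J\delta^2}\Big\rceil,\qquad m_\ell=\Big\lceil\frac{3r\tau^2}{\lambda_\ell}\Big\rceil,\qquad b_\ell=J\,2^{J-\ell}.$$
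The step size and the number of steps are
$$\gamma=\frac{\delta}{70\tau^4},\qquad N=\Big\lceil\frac2\gamma\ln\frac{8\tau^2}{\delta^2}\Big\rceil.$$

Let $y_0=x_0$, and draw independent nodes $y_1,\dots,y_{m_J}$ from $\mu$. Let $V_\ell$ be the span of $\phi(y_0),\dots,\phi(y_{m_\ell})$, and let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$. For $h\in H$, define $P_\ell h\in V_\ell$ by the interpolation conditions
$$\langle\phi(y_j),AP_\ell h\rangle=\langle\phi(y_j),Ah\rangle,\qquad0\le j\le m_\ell.\tag{3.1}$$
These determine $P_\ell h$ uniquely, because $\langle z,Az\rangle=\|z\|^2$. Put
$$G_\ell(h,y)=f\big(y,\,w(y)-\langle\phi(y),AP_\ell h\rangle\big)\,P_\ell\phi(y),\qquad G_{-1}=0,$$
and $R=I-P_0+\Pi_0A^*P_0$. For symmetric kernels, $P_\ell=\Pi_\ell$ and $R=I$.

Starting from $h_0=0$, iterate in $V_J$:
$$\begin{cases}\displaystyle g_i=\sum_{\ell=0}^J\frac1{b_\ell}\sum_{j=1}^{b_\ell}(G_\ell-G_{\ell-1})(h_i,y_{i\ell j}),\\[3mm] h_{i+1}=h_i+\gamma R(g_i-h_i),\end{cases}\tag{3.2}$$
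where all $y_{i\ell j}$ are fresh independent samples from $\mu$. The output $\tilde u(x)$ is $w(x)$ minus the truncation of $\langle\phi(x),Ah_N\rangle$ to $[-\tau,\tau]$.

**Theorem 3.1** *Let $(\Omega,\mu)$ be any probability space, and let $(k,f,w)\in\mathcal C(\omega,\tau)$. Algorithm (3.2), together with one evaluation of $\tilde u$, uses at most $C_\tau\delta^{-2}\ln^5(1/\delta)$ values of the data, where $C_\tau$ depends only on $\tau$. Moreover,*
$$\max\big\{\mathbb E|\tilde u(x_0)-u^*(x_0)|^2,\ \mathbb E\|\tilde u-u^*\|_2^2\big\}\le100\,\tau^2\,\delta\,\omega(\delta).$$

*Proof* **Step 1: the cost.** Store elements of $V_J$ as linear combinations of the $\phi(y_j)$, and request the matrix $(k(y_i,y_j))_{i,j\le m_J}$ once. Its symmetric part is the Gram matrix of the $\phi(y_j)$. Hence $P_\ell$ and $R$ can be applied on $V_J$ without further requests.

For a new point $y$, the values $k(y_j,y)$ with $j\le m_\ell$ determine $P_\ell\phi(y)$. The values $k(y,y_j)$ with $j\le m_\ell$ determine $\langle\phi(y),AP_\ell h\rangle$. So one term of level $\ell$ in (3.2) costs $O(m_\ell)$ requests, and one value of $\tilde u$ costs $O(m_J)$.

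Write $\Lambda=\ln(1/\delta)$. Then $J,r=O(\Lambda)$, $m_J=O(\Lambda^2/\delta)$, $b_\ell m_\ell=O(Jm_J)$ and $N=O(\Lambda/\delta)$. The total cost is $O(m_J^2+NJ^2m_J)=O(\Lambda^5/\delta^2)$.

**Step 2: the projections.** By (3.1),
$$\|P_\ell h\|^2=\langle P_\ell h,Ah\rangle,\qquad\|(I-P_\ell)h\|^2=\langle h,A(I-P_\ell)h\rangle.$$
Hence $\|P_\ell\|\le\tau$ and $\|I-P_\ell\|\le\tau$. Also $P_\ell P_{\ell'}=P_{\min(\ell,\ell')}$.

Apply Lemma 2.5, with $\lambda=\lambda_\ell/\tau^2$, to the maps $\phi$ and $A^*\phi/\tau$. Note that $I-P_\ell=(I-P_\ell)(I-\Pi_\ell)$. Note also that $P_\ell z=0$ implies $z\perp A^*\phi(y_j)$ for all $j\le m_\ell$. Outside an event of probability at most $4\tau^2\lambda_J^{-1}e^{-r}\le\delta^2$, we therefore have, for all $\ell$,
$$\|(I-P_\ell)S^*\|\le\sqrt{\lambda_\ell},\qquad\|SAz\|_2\le\sqrt{\lambda_\ell}\,\|z\|\ \text{ whenever }P_\ell z=0.\tag{3.3}$$
We fix nodes for which (3.3) holds.

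Put $Q_0=P_0$ and $Q_\ell=P_\ell-P_{\ell-1}$ for $\ell\ge1$. Then $\|Q_\ell\|\le2\tau$. For $\ell\ge1$ we have $P_{\ell-1}Q_\ell=0$ and $\|Q_\ell S^*\|\le2\sqrt{\lambda_{\ell-1}}$. Equip $V_J$ with the inner product
$$(z,z')_*=\sum_{\ell=0}^J2^{-\ell}\langle Q_\ell z,Q_\ell z'\rangle$$
and its norm $\|\cdot\|_*$. Since $Q_0R=\Pi_0A^*P_0$ and $Q_\ell R=Q_\ell$ for $\ell\ge1$, we obtain
$$\|Rz\|_*\le\tau\|z\|_*\quad(z\in V_J),\qquad\|P_\ell z\|_*^2\le8\tau^2\|z\|^2\quad(z\in H).\tag{3.4}$$

**Step 3: the mean of one step.** Condition on $h=h_i$, and write $g=g_i$. Put
$$u=w-SAh,\quad d=f(\cdot,u)-v^*,\quad z=h-P_Jh^*,\quad z_\ell=Q_\ell z,\quad\rho=(I-P_J)h^*.$$
Then
$$u^*-u=SAz_0+\sum_{\ell\ge1}SAz_\ell-SA\rho.\tag{3.5}$$
Since $h^*=S^*v^*$ and $\|v^*\|_2\le1$, the two bounds in (3.3) give $\|SA\rho\|_2\le\lambda_J\le\delta$. By (3.3) and the Cauchy–Schwarz inequality,
$$\sum_{\ell\ge1}\|SAz_\ell\|_2\le\Theta:=\sum_{\ell\ge1}\sqrt{\lambda_{\ell-1}}\,\|z_\ell\|\le\sqrt{2J\lambda_0}\,\|z\|_*.\tag{3.6}$$

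The expectations of the levels in (3.2) telescope, so $\mathbb Eg-h=P_JS^*d-z$. Using (3.3), and then (3.5), we find
$$\begin{aligned}\big(z,R(\mathbb Eg-h)\big)_*&=-\|z\|_*^2+\langle Az_0,P_0S^*d\rangle+\sum_{\ell\ge1}2^{-\ell}\langle z_\ell,Q_\ell S^*d\rangle\\&\le-\|z\|_*^2+\langle SAz_0,d\rangle+\big(\tau\sqrt{\lambda_0}\,\|z\|_*+\Theta\big)\|d\|_2\\&\le-\|z\|_*^2-\langle u-u^*,d\rangle+\big(\delta+\tau\sqrt{\lambda_0}\,\|z\|_*+2\Theta\big)\|d\|_2.\end{aligned}$$
Lemma 2.4(a) gives $\langle u-u^*,d\rangle\ge\|d\|_2^2/L-\varepsilon^2$. By (3.6),
$$\tau\sqrt{\lambda_0}\,\|z\|_*+2\Theta\le4\tau\sqrt{J\lambda_0}\,\|z\|_*=\|z\|_*/\sqrt{2L}.$$
Since $L\delta^2=\varepsilon^2$, Young's inequality gives
$$\delta\|d\|_2\le\frac{\|d\|_2^2}{4L}+\varepsilon^2,\qquad\frac{\|z\|_*\|d\|_2}{\sqrt{2L}}\le\frac{\|d\|_2^2}{4L}+\frac{\|z\|_*^2}2.$$
Altogether,
$$\big(z,R(\mathbb Eg-h)\big)_*\le-\frac{\|z\|_*^2}2-\frac{\|d\|_2^2}{2L}+2\varepsilon^2.\tag{3.7}$$

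**Step 4: the variance.** Let $f_\ell$ be the scalar factor in $G_\ell(h,y)$. For $\ell\ge1$,
$$G_\ell-G_{\ell-1}=f_\ell\,Q_\ell\phi(y)+(f_\ell-f_{\ell-1})P_{\ell-1}\phi(y),$$
and the two terms are orthogonal for $(\cdot,\cdot)_*$. We have $Q_\ell h=Q_\ell S^*v^*+z_\ell$, as well as $L\lambda_{\ell-1}\le2^{-\ell}/16$ and $\eta^2\le2\eta\le16\cdot2^{-\ell}$. By Lemma 2.4(a) and (3.3),
$$\begin{aligned}\mathbb E(f_\ell-f_{\ell-1})^2&\le\eta^2+L^2\|SAQ_\ell h\|_2^2\\&\le\eta^2+L^2\lambda_{\ell-1}\big(8\lambda_{\ell-1}+2\|z_\ell\|^2\big)\le2^{-\ell}\big(17+L\|z_\ell\|^2\big).\end{aligned}$$
With (3.4), this yields
$$\mathbb E\|G_\ell-G_{\ell-1}\|_*^2\le\tau^22^{-\ell}\big(140+8L\|z_\ell\|^2\big).$$
The same bound holds for $\ell=0$, since $\|G_0\|_*\le\tau$.

The samples are independent. Dividing by $b_\ell$ and summing over $\ell$, we get
$$\mathbb E\|g-\mathbb Eg\|_*^2\le\tau^2\big(70\eta+8L\|z\|_*^2\big).$$
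Also $\|\mathbb Eg-h\|_*^2\le16\tau^2\|d\|_2^2+2\|z\|_*^2$. Hence
$$\mathbb E\|R(g-h)\|_*^2\le\tau^4\big(70\eta+10L\|z\|_*^2+16\|d\|_2^2\big).\tag{3.8}$$

**Step 5: the error.** We have $70\gamma\tau^4\eta=\varepsilon^2$ and $\gamma\tau^4L\le1/35$. So (3.7) and (3.8) give
$$\mathbb E\|h_{i+1}-P_Jh^*\|_*^2\le(1-\gamma/2)\,\mathbb E\|h_i-P_Jh^*\|_*^2+5\gamma\varepsilon^2.$$
The initial value is at most $8\tau^2$ by (3.4). By the choice of $N$, the final vector $z=h_N-P_Jh^*$ satisfies $\mathbb E\|z\|_*^2\le\delta^2+10\varepsilon^2\le11\varepsilon^2$.

Let $u=w-SAh_N$. Since $x_0=y_0$, condition (3.1) gives
$$|u(x_0)-u^*(x_0)|=|\langle\phi(y_0),Az_0\rangle|\le\tau\|z\|_*.$$
By (3.5) and (3.6), $\|u-u^*\|_2\le\varepsilon+2\tau\|z\|_*$. Both mean square errors are therefore at most $90\tau^2\varepsilon^2$.

Truncation does not increase these errors, because $|u^*-w|\le\tau$. It also ensures $|\tilde u-u^*|\le2\tau$ everywhere. So the event on which (3.3) fails contributes at most $4\tau^2\delta^2\le4\tau^2\varepsilon^2$. ∎

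**Theorem 3.2** *Let $\mu$ be atomless, let $\omega$ be a modulus, and let $n\ge2$. For every algorithm of cost $n$, there are data in $\mathcal C(\omega,1)$ on which its mean absolute error at $x_0$ is at least $c\,r_n/\ln n$. Here $c>0$ is an absolute constant. The functions $f$ and $w$ can be chosen independently of the algorithm and revealed to it.*

*Proof* We build an inclusion with three layers. The first hides a vector, and the second passes it on linearly. The third applies a nonlinearity to its Hadamard transform.

Put $\delta=n^{-1/2}$ and $L=\omega(\delta)/\delta$. Let $m$ be the power of two with $L/2<m\le L$, so that $m\le2\sqrt n$. Let $U$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Write $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis of $\mathbb R^m$. Set
$$D=2\lceil55+\log_2n\rceil,\quad b=\frac{m\delta}4\le\frac12,\quad s=\frac b{2D},\quad\kappa=\frac1{400},\quad\Delta=\frac{\kappa s}{8\sqrt m}.$$
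Since $\sqrt m\,\delta\ge r_n/\sqrt2$, it suffices to prove that the error is at least $\Delta/8$.

**Step 1: the hidden vector.** For $\chi=\pm1$, let $\pi_\chi$ be the law of $s(\zeta_1+\dots+\zeta_D)$, where the signs $\zeta_j$ are uniform subject to $\prod_j\zeta_j=\chi$. Any $D-1$ of these signs are independent and uniform. So $\pi_+$ and $\pi_-$ have the same moments of order less than $D$.

Both laws live on the grid $\Gamma=\{-sD,-sD+2s,\dots,sD\}$. Each $t\in\Gamma$ determines the product $\chi(t)$ of the signs, and $\chi(t)$ alternates along $\Gamma$.

Split the signs into two halves and apply the Cauchy–Schwarz inequality. This gives $\int e^{\lambda t}\,d\pi_\pm(t)\le e^{\lambda^2s^2D}$ for all real $\lambda$. Hence, if $\theta_1,\dots,\theta_m$ are independent, each with law $\pi_+$ or $\pi_-$, then for every $j$ and every index set $\mathcal I$,
$$\mathbb P\Big(\Big|\sum_{i\in\mathcal I}U_{ji}\theta_i\Big|>b\Big)\le2e^{-b^2/(4s^2D)}=2e^{-D}.\tag{3.9}$$

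Now draw a uniform sign $\chi$, and draw $\theta_1,\dots,\theta_m$ independently from $\pi_\chi$. Let $\beta$ be the vector $U\theta$ with its coordinates truncated to $[-1,1]$.

**Step 2: the data.** Partition $\Omega$ into four sets $\Omega_1,\dots,\Omega_4$ of measure $1/4$, with $x_0\in\Omega_4$. Divide the first three into parts of equal measure:

- $\Omega_1$ into $M=\lceil5/\Delta^2\rceil$ *cells* $Z_\nu$;
- $\Omega_2$ into $m$ sets $X_j$;
- $\Omega_3$ into $2m$ sets $Y_i^+,Y_i^-$.

Given $\theta$, the cells receive independent labels $(c_\nu,\sigma_\nu)$. The index $c_\nu$ is uniform in $\{1,\dots,m\}$, and $\sigma_\nu$ is a sign with conditional mean $\beta_{c_\nu}$.

Let $w=0$, $A=I$ and $H=\mathbb R^m\times\mathbb R^m\times\mathbb R$. Define $\phi$ and $f$ as follows.

| Set | $\phi$ | $f(\cdot,t)$ |
|---|---|---|
| $Z_\nu$ | $(\sigma_\nu\mathbf e_{c_\nu},\,0,\,0)$ | $1$ |
| $X_j$ | $\frac12(\mathbf e_j,\,\mathbf e_j,\,0)$ | $mt$ truncated to $[-m\delta/2,\,m\delta/2]$ |
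| $Y_i^\pm$ | $\frac12(0,\,U\mathbf e_i,\,\pm m^{-1/2})$ | $g_\pm(t)$ |
| $\Omega_4$ | $(0,\,0,\,1)$ | $0$ |

Here $g_\pm$ interpolates linearly between the points
$$\Big(\frac{(2-17\kappa)t\mp18\kappa s\chi(t)}{288m},\ \ \kappa\big(t\pm s\chi(t)\big)\Big),\qquad t\in\Gamma,\tag{3.10}$$
and is constant beyond the first and last of them.

Between consecutive points, the abscissa increases by at least $(4-70\kappa)s/(288m)$, and the ordinate increases by $0$ or $4\kappa s$. So $g_\pm$ is nondecreasing and $m$-Lipschitz. Also $|g_\pm|\le\kappa s(D+1)\le m\delta/2$. Since $m\delta\le\omega(\delta)\le2$, Lemma 2.4(b) shows that the data belong to $\mathcal C(\omega,1)$. Only the kernel is random.

**Step 3: the solution reveals $\chi$.** Suppose that all coordinates of $U\theta$ lie in $[-b,b]$, so that $\beta=U\theta$. By (3.9), this fails with probability at most $2me^{-D}\le1/20$. Put
$$p=-\frac{2+\kappa}{18}\beta,\qquad h=\Big(\frac{2\beta+p}{8m},\ \frac{p+\kappa\beta}{8m},\ \chi\Delta\Big),\qquad u=-Sh,\qquad v=f(\cdot,u).$$
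On $X_j$ we have
$$u=-\frac{(2+\kappa)\beta_j+2p_j}{16m}=\frac{p_j}m.$$
Since $|p_j|\le b$, it follows that $v=p_j$ there. On $Y_i^\pm$ we have
$$u=\frac{(2-17\kappa)\theta_i\mp18\kappa s\chi}{288m}.$$
Since $\chi(\theta_i)=\chi$, (3.10) gives $v=\kappa(\theta_i\pm s\chi)$ there. Integrating $v\phi$, we obtain
$$S^*v=\Big(\frac1{4M}\sum_\nu\sigma_\nu\mathbf e_{c_\nu}+\frac p{8m},\ \frac{p+\kappa\beta}{8m},\ \chi\Delta\Big).$$

Given $\theta$, the unit vectors $\sigma_\nu\mathbf e_{c_\nu}$ are independent with mean $\beta/m$. Hence $\mathbb E[\|h-S^*v\|^2\mid\theta]\le1/(16M)$. By (2.1) and Chebyshev's inequality, $\|h-h^*\|>\Delta/2$ has conditional probability at most $1/20$. Since $-u^*(x_0)$ is the last coordinate of $h^*$,
$$\mathbb P\big(|u^*(x_0)+\chi\Delta|\le\Delta/2\big)\ge9/10.\tag{3.11}$$

**Step 4: the algorithm sees few signs.** Only two kinds of requests depend on the labels.

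- A kernel value between distinct cells equals $\sigma_\nu\sigma_{\nu'}\mathbf 1\{c_\nu=c_{\nu'}\}$.
- A kernel value between $Z_\nu$ and $X_j$ equals $\frac12\sigma_\nu\mathbf 1\{c_\nu=j\}$.

Call these requests *comparisons*, and call a comparison with a nonzero answer a *hit*. Declare a cell *open* as soon as it has taken part in a hit or in at least $m/2$ comparisons. The answers depend on the signs of open cells only.

Fix $\theta$ and the internal randomness of the algorithm. Consider a comparison involving a cell $Z_\nu$ that is not yet open. Condition on the previous answers and on the labels of all other cells. The only resulting restriction on the label of $Z_\nu$ is that $c_\nu$ avoids fewer than $m/2$ given values. So this comparison is a hit with probability at most $2/m$.

Each hit opens at most two cells, so hits open at most $4n/m$ cells in expectation. At most $4n/m$ cells take part in $m/2$ or more comparisons. The expected number of open cells is therefore at most $8n/m$.

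Put $q=\lfloor160n/m\rfloor$. Stop the algorithm, with output $0$, if it is about to open more than $q$ cells. By Markov's inequality, this changes its output with probability at most $1/20$.

The stopped algorithm can be simulated as follows. Draw all indices $c_\nu$ in advance, independently of $\theta$, and draw each $\sigma_\nu$ when its cell opens. The simulation depends on $\theta$ only through at most $q$ tosses of coins, chosen adaptively among $m$ coins with means $\beta_1,\dots,\beta_m$.

**Step 5: these tosses do not reveal $\chi$.** Change the laws of $\theta_1,\dots,\theta_m$ from $\pi_+$ to $\pi_-$, one coordinate at a time. When changing the law of $\theta_i$, condition on the other coordinates, and put $\beta_j'=\sum_{i'\ne i}U_{ji'}\theta_{i'}$. By (3.9), outside an event of probability at most $2me^{-D}$, we have $|\beta_j'|\le b\le1/2$ for all $j$. In that case $\beta_j=\beta_j'+U_{ji}\theta_i$, because $|\theta_i|\le b/2$.

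A toss of coin $j$ can then be produced from a fresh sign $\xi$ of mean $2\theta_i/\sqrt m$. With probability $1/2$, return $\sqrt m\,U_{ji}\xi$. Otherwise, return an independent sign of mean $2\beta_j'$. Thus, however the coins are chosen, the output is a randomized function of $q$ signs that are independent with mean $2\theta_i/\sqrt m$ given $\theta_i$.

Lemma 2.6 applies with $\bar a=b/\sqrt m$, since $q\bar a^2\le10$ and $D\ge40e$. Summing over $i$, we see that the laws of the stopped output for $\chi=1$ and $\chi=-1$ are at total variation distance at most
$$m\big(2me^{-D}+2^{1-D}\big)\le16n\,2^{-D}\le1/20.$$

Guess $\chi=1$ if the output of the original algorithm is negative, and guess $\chi=-1$ otherwise. This guess is correct with probability at most $\frac12+\frac1{40}+\frac1{20}$. By (3.11), with probability at least $1/4$ the guess is wrong and $|u^*(x_0)+\chi\Delta|\le\Delta/2$. On that event the error is at least $\Delta/2$.

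The mean error over our finitely many kernels is thus at least $\Delta/8$. So it is at least $\Delta/8$ for one of them. ∎

**Corollary 3.3** *Let $\mu$ be atomless, let $\omega$ be a modulus, and let $\tau\ge1$. For all $n\ge2$, both $e_n$ and $e_n^{\rm gl}$ satisfy (1.2). The constant $c$ is absolute, and $C$ depends only on $\tau$.*

*Proof* Put $\delta=C_1n^{-1/2}\ln^3n$, with $C_1=C_1(\tau)$ large. If $\delta\le1/2$, the algorithm of Theorem 3.1 has cost at most $n$. Since $\omega(t)/t$ is nonincreasing, $\sqrt{\delta\omega(\delta)}\le C_1r_n\ln^3n$. If $\delta>1/2$, return $w$. Its error is at most $\tau\le2\tau\delta\le2\tau C_1r_n\ln^3n$.

The lower bound for $e_n$ is Theorem 3.2. In its proof, $u^*$ is constant on $\Omega_4$. Evaluate the output of a global algorithm of cost $n$ at a random point of $\Omega_4$. On the data of that proof, this estimates $u^*(x_0)$ at cost $2n$, with root mean square error at most twice the global error. Finally, $r_{2n}\ge r_n/\sqrt2$. ∎

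**Corollary 3.4** *Let $\mu$ be atomless and $n\ge2$. The lower bound $c\,n^{-1/4}/\ln n$ for the error at $x_0$ already holds for the single nonlinearity $f(y,t)=\operatorname{sgn}t$, with symmetric positive semidefinite kernels bounded by one and a known $w$ satisfying $|w|\le2$.*

*Proof* Take the data of Theorem 3.2 for $\omega\equiv2$. On each set in the table, $\phi$ is constant, and $f$ is a continuous nondecreasing function $g$ of $t$ alone. Since $\mu$ is atomless, we can choose $w$ on that set so that $-w$ takes values in $[-2,2]$ and has distribution function $(1+g)/2$ on $[-2,2)$.

For $|t|\le1$, the average of $\operatorname{sgn}(w+t)$ over the set is then $g(t)$. Replacing $(f,0)$ by $(\operatorname{sgn},w)$ therefore leaves $h^*$ unchanged. It shifts $u^*(x_0)$ by the known number $w(x_0)$. ∎

**Remark 1** Angle-boundedness cannot simply be replaced by monotonicity. Split $\Omega$ into two halves $\Omega'$ and $\Omega''$. Let $k=1$ on $\Omega'\times\Omega''$, $k=-1$ on $\Omega''\times\Omega'$, and $k=0$ elsewhere. Let $w=0$, let $f=\operatorname{sgn}$ on $\Omega'$, and let $f=0$ on $\Omega''$. Then $u=a\mathbf 1_{\Omega''}$ solves (1.1) for every $|a|\le1/2$, so the value to be computed is not determined.

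## 4 Algorithms for comparison

**Coupled iterations.** Any implementation of the iterations in [2, 7, 17] from finitely many values of the data is an algorithm in the sense of Definition 2.2. By Corollary 3.4, no choice of quadrature, step sizes or inertial parameters gives a worst-case error of smaller order than $n^{-1/4}/\ln n$ for discontinuous $f$.

**The stochastic gradient method.** For symmetric kernels, draw independent points $y_i$ from $\mu$, start from $h_0=0$, and put
$$h_i=\Big(1-\frac1i\Big)h_{i-1}+\frac1i\,f\big(y_i,\,w(y_i)-\langle\phi(y_i),h_{i-1}\rangle\big)\,\phi(y_i).$$
It is known that $\mathbb E\|h_N-h^*\|^2=O(1/N)$ [18]. The first $N$ steps use $O(N^2)$ values of the data, so the error is $O(n^{-1/4})$. Theorem 3.2 shows that this is optimal for $\omega\equiv2$, up to one logarithm, even when only one value of the solution is wanted. For Hölder continuous $f$, algorithm (3.2) improves this bound by a power of $n$.

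**A single random subspace.** Up to logarithms, algorithm (3.2) draws $\varepsilon^{-2}$ samples and uses $\delta^{-1}$ nodes. Comparing every sample with every node would take $\varepsilon^{-2}\delta^{-1}$ kernel values, which is $\varepsilon^{-3}$ for $\omega(t)=t$. In (3.2), the number of samples halves whenever the number of nodes doubles. This reduces the count to $\delta^{-2}$, which is $\varepsilon^{-2}$ for $\omega(t)=t$.

## 5 Examples

Corollary 3.3 gives the following worst-case orders on $\mathcal C(\omega,\tau)$ for atomless $\mu$. Logarithmic factors are omitted.

| Nonlinearity | $\omega(t)$ | Optimal error | Evaluations for error $\varepsilon$ |
|---|---|---|---|
| Lipschitz | $t$ | $n^{-1/2}$ | $\varepsilon^{-2}$ |
| Hölder, $0<\alpha<1$ | $t^\alpha$ | $n^{-(1+\alpha)/4}$ | $\varepsilon^{-4/(1+\alpha)}$ |
| Lipschitz constant $L\ge1$ | $\min\{Lt,2\}$ | $\min\{(L/n)^{1/2},\,n^{-1/4}\}$ | $\min\{L\varepsilon^{-2},\,\varepsilon^{-4}\}$ |
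| Jumps of size $a\le1$ allowed | $\max\{a,t\}$ | $\max\{a^{1/2}n^{-1/4},\,n^{-1/2}\}$ | $\max\{a^2\varepsilon^{-4},\,\varepsilon^{-2}\}$ |
| Arbitrary bounded monotone | $2$ | $n^{-1/4}$ | $\varepsilon^{-4}$ |

## 6 Conclusion

We have determined, up to logarithmic factors, the randomized information complexity of Hammerstein integral inclusions with bounded angle-bounded kernels and bounded monotone nonlinearities on an atomless probability space. Three observations follow.

1. The optimal rate does not depend on the dimension of $\Omega$, and it requires no continuity in the space variables.
2. Continuity of $f$ in $t$ is not needed for convergence, but its modulus determines the optimal rate.
3. In the worst case, one value of the solution needs as many evaluations as the whole solution in $L^2$, up to logarithms.

The cost here counts evaluations of the data, and we make no optimality claim for the arithmetic work. The exact power of the logarithm remains open. Unbounded kernels, including the Green function of the Laplacian in dimension at least two, are not covered.
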